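# Operator multipliers for strongly efficient solutions: a dichotomy for tame cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strongly efficient solution of a convex set-valued optimization problem satisfying a Slater-type condition has one scalar Lagrange multiplier for each positive functional on the objective space. For problems with a linear epiderivative, we ask for which ordering cones $C$ and constraint cones $D$ these multipliers can always be replaced by a single positive operator. For finite-dimensional proper cones that are tame (for instance, semialgebraic), we prove that this is possible only if $C$ is a symmetric cone, $D$ is a Lorentz cone, or $\dim D\le 3$. This settles the question for every tame $C$ that is not symmetric and every tame $D$. Every symmetric $C$ does admit a four-dimensional non-Lorentz $D$, so the multiplier rule characterizes the symmetric cones among tame cones.

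*Keywords:* Set-valued vector optimization; Strong efficiency; Operator multiplier; Positive extension; Symmetric cone

## 1. Introduction

Positive operators have long been used as Lagrange multipliers in vector optimization. Ritter [1] worked with them in ordered Banach spaces, and Zowe [2] proved their existence for convex programs with values in an order complete vector lattice. Bonnice and Silverman [3] and To [4] showed that the Hahn–Banach extension property forces the least upper bound property. Elster and Nehse [5] obtained corresponding converses for optimality theorems. These results concern the objective space alone, and they do not decide what happens for a prescribed constraint cone. Jahn and Rauh [6] later studied strong minimizers through epiderivatives. Gong, Dong and Wang [7] characterized the strongly efficient solutions of a constrained convex set-valued problem, for an arbitrary closed convex pointed ordering cone $C$. However, their condition needs a separate multiplier $u$ for each $f\in C^*$.

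Meanwhile, related questions have been studied in convex geometry. Kakutani [8] characterized Euclidean spaces by the existence of contractive projections. Extensions of positive operators were considered by Størmer [9] for operator systems and by van Dobben de Bruyn [10], who gave polyhedral counterexamples. Aubrun et al. [11] determined the pairs of cones whose minimal and maximal tensor products coincide. Aubrun, La Piana and Müller-Hermes [12] studied pairs whose positive maps factor through Lorentz cones. Symmetric cones, which correspond to Euclidean Jordan algebras by the Koecher–Vinberg theorem [13], received new characterizations from Walsh [14] and from Barnum, Ududec and van de Wetering [15].

In this paper we ask when the multipliers of [7] can be chosen as $u=f\circ\Lambda$ with one positive operator $\Lambda$. We consider convex problems with a linear epiderivative, which include the differentiable single-valued ones. Our main result is the following.

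> *Let $C$ and $D$ be tame proper cones in finite-dimensional spaces, and suppose that $C$ is not symmetric. Then the operator multiplier rule holds for $(D,C)$ if and only if $\dim D\le 3$ or $D$ is a Lorentz cone.*

Tame cones include all semialgebraic cones and the exponential and power cones. Nothing is assumed about faces, decompositions or automorphisms of either cone. The main difficulty is that $D$ may be smooth and strictly convex, and we show that such non-Lorentz cones really do satisfy the rule when $C$ is a Lorentz cone.

The proof uses projective rescaling, an idea going back to Benzécri [16], on both cones at once. We construct positive maps under which $D$ looks like a Lorentz cone at the scale of $C$, while $C$ looks like a quadric at a much smaller scale, where the defect of $D$ is visible. A positive extension has to fit at both scales. This forces the osculating conics of $C$ to lie inside $C$, and from this we recover homogeneity and self-duality.

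Section 2 contains the definitions and some local convex geometry. Section 3 gives the necessary condition, the sufficient conditions and their consequences.

## 2. Preliminaries and definitions

Let $X$ be a real normed space and let $Y,Z$ be finite-dimensional real spaces. The cones $C\subset Y$ and $D\subset Z$ are *proper*, that is, closed, convex, pointed and with nonempty interior. We write $K^*$ for the dual of a cone $K$ and $N^\perp$ for the annihilator of a set $N$. A *section* of $K$ is its intersection with a subspace meeting $\operatorname{int}K$. A cone $K'$ is a *retract* of $K$ if the identity of $K'$ is a composition of positive linear maps $K'\to K\to K'$.

**Definition 2.1.** Let $L^n=\{(t,x)\in\mathbb R\times\mathbb R^{n-1}:|x|\le t\}$. A proper cone is *Lorentz* if it is linearly isomorphic to some $L^n$, and *simplicial* if it is isomorphic to some $\mathbb R^n_+$. It is *symmetric* if it is self-dual for some inner product and its automorphisms act transitively on its interior.

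**Definition 2.2.** A set is *tame* if it is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$.

**Remark 2.1** (see [17]). Sets obtained from tame sets by first-order formulas are tame. Each tame set is a finite union of connected tame analytic manifolds; in particular, a countable tame set is finite. A tame function on an open set is analytic on a dense open tame subset.

Let $F:X\to2^Y$ be $C$-convex and $G:X\to 2^Z$ be $D$-convex, with a common convex domain. We consider

$$\text{(SVOP)}\qquad \min F(x)\quad\text{s.t.}\quad G(x)\cap -D\ne\emptyset .$$

A triple $(x_0,y_0,z_0)$ is *feasible* if $y_0\in F(x_0)$ and $z_0\in G(x_0)\cap-D$. It is *strongly efficient* if, in addition, $F(x)\subset y_0+C$ for all feasible $x$. As in [7], *assumption* (C) says that each $u\in D^*\setminus\{0\}$ is negative at some point of $G(x)$ for some feasible $x$.

The *epiderivative* at $(x_0,y_0,z_0)$ is the set-valued map whose graph is the contingent cone to $\operatorname{epi}(F,G)$ at that point. We call it *linear* if it has the form $x\mapsto(F'x,G'x)+C\times D$ with continuous linear maps $F',G'$. This is the case when $F$ and $G$ are single-valued and Fréchet differentiable.

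**Definition 2.3.** The *operator multiplier rule* holds for $(D,C)$ if the following is true for every such (SVOP) satisfying (C). At each strongly efficient triple where the epiderivative is linear, there is a linear map $\Lambda:Z\to Y$ with

$$\Lambda(D)\subset C,\qquad \Lambda z_0=0,\qquad F'+\Lambda G'=0. \tag{1}$$

By convexity, (1) is always sufficient for strong efficiency.

**Definition 2.4.** The pair $(D,C)$ has the *extension property* if, for every subspace $E$ meeting $\operatorname{int}D$, each linear $\Gamma:E\to Y$ with $\Gamma(D\cap E)\subset C$ has a linear extension $\Lambda:Z\to Y$ with $\Lambda(D)\subset C$.

**Proposition 2.1.** *The operator multiplier rule and the extension property are equivalent.*

**Proof.** Assume the extension property. By [7, Corollary 3.5] and convexity, for each $f\in C^*$ there is $u\in D^*$ with $f(y-y_0)+u(z)\ge0$ for all $(x,y,z)\in\operatorname{epi}(F,G)$. Hence $u(z_0)=0$ and $fF'+uG'=0$. Therefore $\Gamma(G'x+tz_0)=-F'x$ is well defined and positive on $E=G'X+\mathbb Rz_0$. Since $G(x)\subset E+D$ for all $x$, assumption (C) shows that no nonzero element of $D^*$ vanishes on $E$. So $E$ meets $\operatorname{int}D$, and any positive extension of $\Gamma$ satisfies (1).

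For the converse, apply the rule at the origin with $X=E$, $F=\Gamma$ and $G(x)=-x$. □

Limits of cones are taken in the Painlevé–Kuratowski sense.

**Lemma 2.1.** *The extension property is preserved when $C$ is replaced by a retract, when $D$ is replaced by a section, and when $D$ is replaced by a proper cone $D'$ that is a limit of cones $D_k$ isomorphic to $D$.*

**Proof.** The first two assertions are immediate. For the third, let $z\in E\cap\operatorname{int}D'$. A fixed ball about $z$ lies in $D_k$ for large $k$. Suppose first that $\Gamma$ maps $(D'\cap E)\setminus\{0\}$ into $\operatorname{int}C$. By compactness, $\Gamma$ is positive on $D_k\cap E$ for large $k$. Its positive extensions map the ball into the order interval $[0,2\Gamma z]$, so they have a cluster point, which is positive on $D'$. A general $\Gamma$ is a limit of such maps, and the same bound applies. □

Now let $K$ be a tame proper cone in a space $W$ with $\dim W\ge2$. For $q\in\partial K\setminus\{0\}$ and $p\in K$, set

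$$N_q=\{f\in K^*:f(q)=0\},\qquad T_q=N_q^\perp,\qquad \Omega_q=\{z:f(z)>0\ \text{ for all } f\in N_q\setminus\{0\}\},$$

$$\mathcal P(q,p)=\{b:q+\lambda b+\lambda^2p\in K\ \text{ for all }\lambda\in\mathbb R\}.$$

By compactness, each compact subset of $\Omega_q$ is moved into $\operatorname{int}K$ by adding a large multiple of $q$. The set $\mathcal P(q,p)=\mathcal P(p,q)$ is compact, convex, symmetric about $0$ and contained in $T_q$. It increases with $p$, and $\mathcal P(q,t^2p)=t\mathcal P(q,p)$.

**Definition 2.5.** The point $q$ is *regular* if the following analytic maps exist on a neighbourhood of $0$ in $T_q$:

(a) a map $\sigma(b)=q+b+H(b)+O(|b|^3)$ with values in $K$, where $H$ is quadratic;

(b) for each $f\in N_q$, a map $b\mapsto f_b\in K^*$ with $f_0=f$ and $f_b(\sigma(b))=0$.

For regular $q$ and $f\in N_q$, let $h_f=f\circ H$. This is a nonnegative quadratic form on $T_q$, and we write $h_f(b,b')$ for its polar form. For $p\in\Omega_q$, define a seminorm on $T_q$ by

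$$\|b\|_{q,p}^2=\max\{h_f(b):f\in N_q,\ f(p)=1\}.$$

Its kernel $J_q$ does not depend on $p$, and the seminorm depends only on $p$ modulo $T_q$.

**Lemma 2.2.** *Let $q$ be regular, $f\in N_q$ and $b,b'\in T_q$.*

(i) $f_{\lambda b}(q)=\lambda^2h_f(b)+O(\lambda^3)$ *and* $f_{\lambda b}(b')=-2\lambda h_f(b,b')+O(\lambda^2)$.

(ii) $K\cap T_q\subset J_q$.

(iii) *If $p\in\operatorname{int}K$ and $b\in\mathcal P(q,p)$, then $\|b\|_{q,p}\le1$.*

(iv) *If $p\in\Omega_q$ and $\|b\|_{q,p}<1$, then $q+\lambda b+\lambda^2p\in K$ for small $|\lambda|$.*

**Proof.** The function $f_b\circ\sigma$ has its minimum $0$ at $b$. Expanding $f_b(\sigma'(b)b')=0$ to first order and $f_b(\sigma(b))=0$ to second order gives (i). For (ii), use $f_{\lambda b}(b')\ge0$ with both signs of $\lambda$. For (iii), note that $f_{\lambda b}(q+\lambda b+\lambda^2p)=\lambda^2(f(p)-h_f(b))+O(\lambda^3)$.

In (iv) we have $p-H(b)\in\Omega_q$, so $e=p-H(b)+cq\in\operatorname{int}K$ for some $c\ge0$. For small $|\lambda|$,

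$$(1+c\lambda^2)(q+\lambda b+\lambda^2p)=\sigma(\lambda b)+\lambda^2e+O(\lambda^3)\in K.\qquad\square$$

We use two kinds of regular points. A point of $\partial K$ is *ordinary* if $\partial K$ is an analytic hypersurface near it. Ordinary points are regular and dense in $\partial K$. A vector $r$ is *good* if it is regular and $J_r=\mathbb Rr$; we then put $d(r)=\dim T_r-1$.

An ordinary point $g$ of $K^*$ has a unique normal $r(g)$ in a fixed base of $K$. Let $\mathcal O\subset\partial K^*$ be the dense open tame set of ordinary points near which the Gauss map $g\mapsto r(g)$ has constant rank.

**Lemma 2.3.** *For $g$ in a dense subset of $\mathcal O$, the vector $r(g)$ is good and $d(r(g))$ is the rank of the Gauss map at $g$. The good vectors generate $K$, and the normals at ordinary points of $K$ generate $K^*$, as closed convex cones.*

**Proof.** Let $m=\dim W$, and take a small tame open set on which the rank is $d$. Its image generates a conical analytic manifold $\Sigma\subset\partial K$ of dimension $d+1$. The tangent space of $\Sigma$ at $r$ lies in $T_r$. The fibre of the Gauss map over $r$ has dimension $m-1-d$ and lies in $N_r$. Hence $\dim T_r\le d+1$, and the tangent space equals $T_r$. A parametrization of $\Sigma$ now gives (a).

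Split $\{(r,f):r\in\Sigma,\ f\in N_r\}$ into finitely many analytic manifolds. By Sard's theorem, almost every $r\in\Sigma$ is a regular value of all their projections onto $\Sigma$. Local sections of these projections give (b).

Fix a Euclidean norm. The cone $K^*$ contains a ball, of radius $\varepsilon$ say, that touches $\partial K^*$ at $g$. So $g(z)\ge\varepsilon(|z|-\langle z,r\rangle/|r|)$ for $z\in K$, where $r=r(g)$. Taking $z=\sigma(b)$ shows that $h_g(b)>0$ for $b\in T_r\setminus\mathbb Rr$. Thus $J_r=\mathbb Rr$.

The last assertion holds because a proper cone is the intersection of its supporting half-spaces at any dense set of boundary points. □

For a good $r$, choose a decomposition $W=M\oplus V\oplus\mathbb Rr$ with $T_r=V\oplus\mathbb Rr$, and write points as $(y,v,t)$. Let $\Omega=\Omega_r\cap M$, whose closure is a proper cone in $M$. Let $\bar H(v)$ be the $M$-component of $H(v)$. Define $K_r$ as the closure of

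$$\{y\in\Omega,\ t>\|v\|_{r,y}^2\}=\{t>0,\ y-\bar H(v)/t\in\Omega\}. \tag{2}$$

Cones of this shape are known as Siegel cones (see [18]).

**Lemma 2.4.** *The cones $\{(y,v,t):\varepsilon^2y+\varepsilon v+tr\in K\}$ converge to $K_r$ as $\varepsilon\to0$.*

**Proof.** By Lemma 2.2(iv), each point of (2) belongs to these cones for small $\varepsilon$. Conversely, apply $g_{\varepsilon v'}$, with $g\in N_r$ and $v'\in V$, and divide by $\varepsilon^2$. By Lemma 2.2(i), each cluster point satisfies $t\ge0$ and $g(y)-2h_g(v',v)+t\,h_g(v')\ge0$. Add a small multiple of $(y_0,0,1)$ with $y_0\in\Omega$, and take $v'=v/t$. The resulting point lies in (2). □

## 3. Operator multipliers and the geometry of the cones

We begin with the necessary condition. The first lemma describes the ways in which a constraint cone can fail to be Lorentz.

**Lemma 3.1.** *Let $D$ be a tame proper cone of dimension $4$ that is not Lorentz. Then at least one of the following holds.*

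(A) *Either $L^3\times\mathbb R_+$ or $\mathbb R^4_+$ is obtained from $D$ by finitely many limit passages as in Lemma 2.1.*

(B) *In suitable linear coordinates $(a,x,n,t)$, the cone $D$ is the closed cone generated by $\{a=1,\ t\ge\gamma(x,n)\}$, where $\gamma=x^2+n^2+\rho(x,n)$ is convex on $\mathbb R^2$ and*

$$\rho=O(1+|x|+|n|),\qquad \lim_{|x|\to\infty}\rho(x,n)=0\ \text{ for each }n,\qquad \inf_{x,n}\bigl(\rho(x,n)+n^2\bigr)<\inf_x\rho(x,0). \tag{3}$$

**Proof.** Suppose that $D$ has a good vector $r$ with $d(r)\le1$. We use Lemma 2.4.

If $d(r)=1$, then $D_r\cong\{t,y_i\ge0,\ ty_i\ge c_iv^2,\ i=1,2\}$ with $c_1>0$ and $c_2\ge0$. Rescaling $y_2$ gives the limit $L^3\times\mathbb R_+$.

If $d(r)=0$, then $D_r=\operatorname{cl}\Omega\times\mathbb R_+$. Lemma 2.4, applied to the three-dimensional tame cone $\operatorname{cl}\Omega$, gives $L^3$ or $\mathbb R^3_+$. So (A) holds in both cases.

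Otherwise the Gauss map has rank $2$ on all of $\mathcal O$. Each $r=r(g)$ is then an ordinary point of $D$, and the base of $D$ has positive curvature there. Choose coordinates with $r=(0,0,0,1)$ in which $\partial D\cap\{t=1\}$ is locally

$$a=x^2+n^2+R_3(x,n)+R_4(x,n)+\cdots,$$

with $R_j$ homogeneous of degree $j$. Adding a linear form in $(x,n)$ to $t$ changes $R_3$ by the corresponding multiple of $x^2+n^2$. After such a change and a rotation, $R_3=-cn^3$ with $c\ge0$. Here $c=0$ means that the Fubini–Pick cubic form vanishes at $r$.

The functional $a$ exposes the ray of $r$ and is the only normal there. So $D\cap\{a=1\}$ is the epigraph of a finite convex function $\gamma$. As $x^2+n^2\to\infty$, the local equation gives $\gamma\sim x^2+n^2$ and

$$\gamma=x^2+n^2-cn^3/\gamma+R_4/\gamma^2+o(1).$$

After replacing $t$ by $t-R_4(1,0)a$, the first two conditions in (3) hold. Put $\mu(n)=\inf_x\rho(x,n)$. If $\mu$ is not constant, there are $n_0,n_1$ with $\mu(n_1)+(n_1-n_0)^2<\mu(n_0)$. Translating $n_0$ to $0$ and subtracting an affine function from $\gamma$ then gives (B). If $c>0$ at some $r$, then $\rho(0,n)=-cn+O(1)$, so $\mu$ is not constant.

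It remains to consider the case where $c=0$ at every $r(g)$. By the Pick–Berwald theorem, a connected nondegenerate hypersurface with vanishing cubic form lies on a quadric [19, Chapter II, Theorem 4.5]. So there are finitely many distinct Lorentz cones $L_j$ such that $D$ coincides with one of them near each $r(g)$. If $D\not\subset L_j$ for some $j$, take coordinates with $L_j=\{a,t\ge0,\ at\ge x^2+n^2\}$ and with $r$ in the common part of the boundaries. Then $\rho$ has compact support and is negative somewhere, and again (B) holds.

Finally, suppose that $D\subset L_j$ for all $j$. Then $L_j^*\subset D^*$. The closed sets $S_j=\partial L_j^*\cap\partial D^*$ cover $\partial D^*$, and each has interior points in $\partial D^*$. Let $Q_j$ be the quadratic form of $L_j^*$. At a point $g\in S_i\cap S_j$ the two quadrics are tangent, so $(Q_i-\nu Q_j)g=0$ for one of finitely many $\nu>0$.

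If $i\ne j$ and $S_i\cap S_j$ contains infinitely many rays, some $Q_i-\nu Q_j$ has a kernel of dimension three. Then $Q_i-\nu Q_j=\pm l^2$ with $l$ linear. The two cones are nested, and the smaller one meets $\partial D^*$ only in $\ker l$, which is impossible. So the $S_j$ meet in finitely many rays. A $2$-sphere with finitely many points removed is connected, hence there is only one $S_j$. Then $D$ is Lorentz, a contradiction. □

In case (B), let $\partial_n\gamma(x,0)$ be the subdifferential of $\gamma(x,\cdot)$ at $0$. The convex functions $\gamma(x,\cdot)-x^2$ converge pointwise to $n^2$, so

$$\partial_n\gamma(x,0)\to\{0\}\quad\text{as }|x|\to\infty. \tag{4}$$

**Lemma 3.2.** *In case* (B), *for every $\kappa<1$ close enough to $1$ there is an affine function $l$ with $\kappa x^2+l(x)\le\gamma(x,0)$ on $\mathbb R$, such that no $s\in\mathbb R$ satisfies $\kappa x^2+l(x)+sn\le\gamma(x,n)$ on $\mathbb R^2$.*

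**Proof.** By (3), choose $\xi>0$ and $(x_1,n_1)$ with

$$\rho(x_1,n_1)+n_1^2<-\xi^2<\inf_x\rho(x,0).$$

Put $\delta=1-\kappa$ and $w(x)=\rho(x,0)+(\sqrt\delta\,x-\xi)^2$. Let $w$ attain its minimum $\omega$ at $x_\delta$. Define $l$ by $\gamma(x,0)-\kappa x^2-l(x)=w(x)-\omega$.

As $\delta\to0$, we have $\omega\le w(\xi/\sqrt\delta)\to0$, while on bounded sets $w$ converges uniformly to a function bounded below by a positive constant. Hence $|x_\delta|\to\infty$. Since $\omega\ge\rho(x_\delta,0)$, it follows that $\omega\to0$.

Suppose that a number $s_\delta$ as in the statement exists along a sequence $\delta\to0$. Then

$$\rho(x,n)+n^2+(\sqrt\delta\,x-\xi)^2\ge\omega+s_\delta n,$$

with equality at $(x_\delta,0)$. By (4), $s_\delta\to0$. Passing to the limit at $(x_1,n_1)$ contradicts the choice of $\xi$. □

**From here until Theorem 3.1, we assume that $C$ and $D$ are tame, $\dim Z=4$, $D$ is not Lorentz, and $(D,C)$ has the extension property.**

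**Lemma 3.3.** *In case* (A), *if $q+\lambda b+\lambda^2p\in C$ for all $\lambda\ge0$, then $b\in\mathcal P(q,p)+C$.*

**Proof.** Suppose that $(L^3\times\mathbb R_+,C)$ has the extension property. Write $L^3=\{a,t\ge0,\ x^2\le at\}$, and let $s$ be the fourth coordinate. The map $aq+xb+tp$ is positive on the section $s=x$. A positive extension has the form $aq+xb+tp+(s-x)c$. Then $c\in C$ and $b-c\in\mathcal P(q,p)$.

Suppose instead that $(\mathbb R^4_+,C)$ has the extension property. Let $a_i\le b_j$ for $i,j=1,2$, in the order of $C$. The map $-z_1a_1-z_2a_2+z_3b_1+z_4b_2$ is positive on the section $z_1+z_2=z_3+z_4$. Extending it gives $y$ with $a_i\le y\le b_j$. Thus $C$ has the Riesz interpolation property and is simplicial. The assertion then reduces to the case $C=\mathbb R_+$, where it is clear. □

The next proposition is the key step.

**Proposition 3.1.** *If $q$ is a regular point of $C$ and $p\in\operatorname{int}C$, then*

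$$\mathcal P(q,p)+J_q=\{b\in T_q:\|b\|_{q,p}\le1\}.$$

**Proof.** The left side is closed, and Lemma 2.2(iii) shows that it is contained in the right side. We may assume that $J_q\ne T_q$.

*Case* (A). Let $\|b\|_{q,p}<1$. By Lemma 2.2(iv), $q+\lambda b+\lambda^2p\in C$ for $0\le\lambda\le\lambda_0$, with some $\lambda_0>0$. Choose $c>0$ with $b+\lambda_0p+cq\in C$. Then $q+\lambda(b+cq)+\lambda^2p\in C$ for all $\lambda\ge0$. By Lemma 3.3, $b+cq\in\mathcal P(q,p)+(C\cap T_q)$. Now apply Lemma 2.2(ii).

*Case* (B). Let $\theta(p)\le1$ be the largest radius of a $\|\cdot\|_{q,p}$-ball about $0$ contained in $\mathcal P(q,p)+J_q$. If $t^{-2}p\le p'\le t^2p$, then $\theta(p')\ge t^{-2}\theta(p)$. Hence $\theta$ is continuous on $\operatorname{int}C$.

If $\|b\|_{q,p}<1$, then $b\in\mathcal P(q,p+cq)$ for large $c$. Indeed, Lemma 2.2(iv) handles $|\lambda|\le\lambda_0$, and $\{p+sb:|s|\le1/\lambda_0\}$ is a compact subset of $\Omega_q$. Replacing $p$ by $p+cq$ does not change the seminorm, so $\theta(p+cq)\to1$ as $c\to\infty$.

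Suppose that $\theta$ is not identically $1$. Then it takes all values slightly below $1$. Choose $p$ so that Lemma 3.2 applies to $\kappa=\theta(p)^2$. Let $b\in\mathcal P(q,p)$ be a point where the ball of radius $\theta(p)$ touches the boundary of $\mathcal P(q,p)+J_q$ in $T_q$. A functional supporting the latter set at $b$ also supports the ball.

Since $h_f$ is linear in $f$, the subgradients of $\|\cdot\|_{q,p}^2$ at $b$ are the functionals $2h_f(b,\cdot)$ for which $f$ attains the defining maximum. So there is $f\in N_q$ with

$$f(p)=1,\qquad h_f(b)=\|b\|_{q,p}^2=\kappa,\qquad h_f(b,b')\le\kappa\ \text{ for all }b'\in\mathcal P(q,p). \tag{5}$$

Take $l$ from Lemma 3.2 and put $\tilde\gamma=\gamma-l$. Subtracting the homogenization of $l$ from $t$, we may regard $D$ as the closed cone over the epigraph of $\tilde\gamma$. We have $\tilde\gamma(x,0)\ge\kappa x^2$. For $\eta,\varepsilon>0$, define on the subspace $n=0$

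$$\Gamma(a,x,t)=aq+\varepsilon xb+\varepsilon^2\bigl((1+\eta)t+\eta a\bigr)p .$$

We claim that, for fixed $\eta$, this map is positive when $\varepsilon$ is small. Choose $R>0$ with $(1+\eta)\tilde\gamma(x,0)\ge x^2$ for $|x|\ge R$. For these $x$, the image of $(1,x,\tilde\gamma(x,0))$ lies in $C$ because $b\in\mathcal P(q,p)$. For $|x|\le R$, we have $(1+\eta)\tilde\gamma(x,0)+\eta\ge\kappa'x^2$, where $\kappa'=\kappa+\eta/R^2$. Since $\|b\|_{q,\kappa'p}<1$, Lemma 2.2(iv) proves the claim.

Take $\eta_k\to0$ and suitable $\varepsilon_k\to0$. The extension property gives $y_k\in Y$ with

$$q+\varepsilon_kxb+\varepsilon_kny_k+\varepsilon_k^2\bigl((1+\eta_k)\tilde\gamma(x,n)+\eta_k\bigr)p\in C\qquad\text{for all }x,n. \tag{6}$$

First put $(x,n)=(\lambda,\nu)/\varepsilon_k$. Taking $(\lambda,\nu)=(0,\pm1)$ shows that $\{y_k\}$ is bounded, so we may assume that $y_k\to y$. In the limit,

$$q+\lambda b+\nu y+(\lambda^2+\nu^2)p\in C\qquad\text{for all }\lambda,\nu.$$

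Hence $b\cos\omega+y\sin\omega\in\mathcal P(q,p)$ for every $\omega$. Thus $y\in T_q$, and (5) gives $h_f(b,y)=0$.

Next fix $(x,n)$, apply $f_{\varepsilon_kxb}$ to (6), and divide by $\varepsilon_k^2$. Write $f_{\lambda b}=f+\lambda\phi+O(\lambda^2)$. By Lemma 2.2(i), $\phi(y_k)\to\phi(y)=-2h_f(b,y)=0$. The same lemma and (5) now give

$$\tilde\gamma(x,n)-\kappa x^2+n\,f(y_k)/\varepsilon_k+o(1)\ge0 .$$

Taking $n=\pm1$ shows that $f(y_k)/\varepsilon_k$ is bounded. If $-s$ is a cluster point, then $\kappa x^2+l(x)+sn\le\gamma(x,n)$ on $\mathbb R^2$. This contradicts Lemma 3.2. □

Proposition 3.1 says nothing about polyhedral cones, so we treat them separately. The reduction to polygons below follows [20].

**Lemma 3.4.** *If $C$ is polyhedral, then it is simplicial.*

**Proof.** For a facet functional $f$, choose $k$ with $f(k)=-1$ at which all other facet functionals are positive. The map $z\mapsto z+f(z)k$ shows that the facet is a retract. Likewise, the duals of the facets of $C^*$ are retracts of $C$. A simple and simplicial polytope of dimension at least three is a simplex. By induction, it suffices to exclude the cone over a polygon with at least four vertices.

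In case (A), let $p,q$ span adjacent extreme rays. Choose a facet functional $f$ that is positive at both, and take $k$ as above. For small $\varepsilon>0$, we have $q+\lambda\varepsilon k+\lambda^2p\in C$ for all $\lambda\ge0$. Since $\mathcal P(q,p)\subset T_q\cap T_p=\{0\}$, Lemma 3.3 gives $k\in C$, which is false.

In case (B), let $f_1,f_2,f_3$ be consecutive facet functionals. The others can be scaled so that $f_j=\alpha_jf_1-f_2+\beta_jf_3$ with $\alpha_j,\beta_j>0$. Let $l,l'$ be supporting lines of $\gamma(\cdot,0)$ with different slopes, where $l'$ touches at $x'$. Let $u,u'$ be the homogenizations of $t-l(x)$ and $t-l'(x)$. Put $\beta=\min\beta_j$. For $\nu>1$, define $\Gamma$ on $n=0$ by

$$f_1\Gamma=\tau a,\qquad f_2\Gamma=u,\qquad f_3\Gamma=(\nu/\beta)u',$$

where $\tau$ is the least number making $\Gamma$ positive. It exists because $\gamma$ grows quadratically.

As $\nu\downarrow1$, the minimum of $\nu u'-u$ over the epigraph of $\gamma(\cdot,0)$ tends to $-\infty$. It is attained at the graph point over some $x_\nu$, with $|x_\nu|\to\infty$. For $\beta_j>\beta$, the minimum of $(\nu\beta_j/\beta)u'-u$ stays bounded. So, for $\nu$ close to $1$, some $f_j\Gamma$ with $\beta_j=\beta$ vanishes at the graph point over $x_\nu$.

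A positive extension $\Lambda$ has the form

$$f_1\Lambda=\tau a,\qquad f_2\Lambda=u-sn,\qquad f_3\Lambda=(\nu/\beta)(u'-s'n).$$

Positivity of $f_2\Lambda$, $f_3\Lambda$ and $f_j\Lambda$ gives, respectively,

$$l(x)+sn\le\gamma(x,n),\qquad s'\in\partial_n\gamma(x',0),\qquad \frac{\nu s'-s}{\nu-1}\in\partial_n\gamma(x_\nu,0).$$

Let $\nu\downarrow1$. By (4), $s-s'\to0$, so the first inequality holds with some $s\in\partial_n\gamma(x',0)$. Now let $x'\to\infty$. By (4) again, $l(x)\le\gamma(x,n)$. Since $l$ is arbitrary, $\rho(x,0)\le\rho(x,n)+n^2$, contrary to (3). □

For a good vector $r$ of $C$, define the finite convex function

$$\varphi(z)=\inf\{t:z+tr\in C\},\qquad z\in\Omega_r .$$

It is positively homogeneous, and $\operatorname{int}C=\{(y,v,t):y\in\Omega,\ t>\varphi(y+v)\}$.

**Lemma 3.5.** *Let $r$ be a good vector of $C$.*

(i) *For $e\in\Omega_r$ and $v\in T_r$, the function $s\mapsto\varphi(e+sv)-s^2\|v\|_{r,e}^2$ is affine.*

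(ii) *If $q$ is an ordinary point with normal $f$ and $f(r)>0$, then $h_f$ at $q$ and the Hessian $\varphi''(q)$ both have rank $d(r)$.*

**Proof.** (i) The case $v\in\mathbb Rr$ is trivial, so let $\|v\|_{r,e}=1$. Take any $s_0$ and $t>\varphi(e+s_0v)$, and put $p=e+s_0v+tr\in\operatorname{int}C$. Proposition 3.1 gives $c$ with $v+cr\in\mathcal P(r,p)=\mathcal P(p,r)$. Hence

$$\varphi(e+(s_0+s)v)\le t+cs+s^2\qquad\text{for all }s.$$

So $\varphi(e+sv)-s^2$ is an infimum of affine functions, and is concave.

Choose $g\in N_r$ with $g(e)=h_g(v)=1$. With $\lambda=1/s$, Lemma 2.2(i) gives constants $c_i$ such that

$$g_{\lambda v}(e+sv)=-1+c_1\lambda+O(\lambda^2),\qquad g_{\lambda v}(r)=\lambda^2\bigl(1+c_2\lambda+O(\lambda^2)\bigr).$$

Since $g_{\lambda v}\in C^*$, we obtain $\varphi(e+sv)\ge s^2+c_3s+O(1)$ as $|s|\to\infty$. A concave function on $\mathbb R$ with an affine minorant is affine.

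(ii) Normalize $f(r)=1$. Then $q\in\Omega_r$, the function $\varphi$ is analytic near $q$, and $\varphi'(q)=-f$. Expanding $\varphi(\sigma(b))=0$ gives $\varphi''(q)=2h_f$ on $\ker f$. Also $r$ lies in the kernel of $\varphi''(q)$, so the two ranks agree.

By (i), $h_f$ is positive definite on $T_r\cap\ker f$, which has dimension $d(r)$. Apply Proposition 3.1 at $q$ and let $p\to r$ through $\operatorname{int}C$. By compactness, every $b\in\ker f$ with $h_f(b)\le1$ lies in $\mathcal P(q,r)+J_q$. Since $\mathcal P(q,r)\subset T_r\cap\ker f$, this subspace is a complement of $J_q$ in $\ker f$. □

**Lemma 3.6.** *Let $r$ be good with $d(r)>0$. Let $f$ be a normal at an ordinary point of $C$, with $f(r)=1$. Then there is a linear isomorphism of $C$ onto the Siegel cone $C_r$ under which $f$ becomes the coordinate $t$.*

**Proof.** By Lemma 3.5(i), $v\mapsto\varphi(y+v)$ is a polynomial of degree two on $V$, with positive definite leading form $\|v\|_{r,y}^2$. For $y\in\Omega$ and $w\in V^*$, set

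$$\psi(y,w)=\sup_{v\in V}\bigl(w(v)-\varphi(y+v)\bigr).$$

This function is concave and positively homogeneous in $y$. It is a quadratic polynomial in $w$, with a positive definite leading form $A_y$ that depends continuously on $y$.

At an ordinary point, $\psi_{yy}$ is minus the Schur complement of the block $\varphi_{vv}$ in the Hessian of $\varphi$ on $M\oplus V$. It vanishes by Lemma 3.5(ii). The map $(y,v)\mapsto(y,\varphi_v)$ is a homeomorphism, so $\psi_{yy}=0$ on a dense subset of $\Omega\times V^*$.

By Remark 2.1, there are therefore finitely many disjoint nonempty open sets $\Omega_j$, with dense union in $\Omega$, and distinct polynomial maps $\eta_j:V^*\to M^*$ of degree two, such that $\psi(y,w)=\langle\eta_j(w),y\rangle$ for $y\in\Omega_j$. By concavity, $\psi(y,w)\le\langle\eta_j(w),y\rangle$ on all of $\Omega$. Hence the functionals

$$g_{j,w}(y,v,t)=t-w(v)+\langle\eta_j(w),y\rangle$$

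belong to $C^*$.

We show that there is only one $\eta_j$. Suppose otherwise, and let $W_{ij}$ be the subspace of those $y$ for which $\langle\eta_i(w)-\eta_j(w),y\rangle=0$ for all $w$. It contains $\Omega\cap\operatorname{cl}\Omega_i\cap\operatorname{cl}\Omega_j$. Removing the $W_{ij}$ of codimension at least two leaves $\Omega$ connected. So, after renumbering, $W_{12}$ is a hyperplane and there is $y_0\in\Omega\cap\operatorname{cl}\Omega_1\cap\operatorname{cl}\Omega_2$.

Fix $w$ with $\eta_1(w)\ne\eta_2(w)$. Write $g_j=g_{j,w}$, and let $\dot g_j(w')$ be the derivative of $g_{j,w}$ in the direction $w'$. Let $q(y)=(y,v,\varphi(y+v))$, where $v$ attains the supremum defining $\psi(y,w)$. Then $q(y)$ is continuous in $y$, and

$$g_{j,w+w'}(q(y))=A_y(w')\qquad\text{for }y\in\Omega\cap\operatorname{cl}\Omega_j. \tag{7}$$

Put $\Theta_j(y,z)=\sup_{w'}\bigl(-\dot g_j(w')(z)-A_y(w')\bigr)$, a nonzero quadratic form in $z$.

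For $y\in\Omega_1$, the boundary of $C$ near $q(y)$ is given by $g_1(z)=\Theta_1(y(z),z)$, where $y(z)$ is the $M$-component of $z$. By (7), $\dot g_1(w')(q(y))=0$ for all $w'$. Thus $q(y)$ is ordinary, with normal $g_1$, and $h_{g_1}=\Theta_1(y,\cdot)$ on $\ker g_1$. This form is nonzero by Lemma 3.5(ii).

Let $p\in\operatorname{int}C$. Proposition 3.1 gives $b_y\in\mathcal P(q(y),p)$ with $\Theta_1(y,b_y)=g_1(p)$. Letting $y\to y_0$, we obtain $b\in\mathcal P(q(y_0),p)$ with $\Theta_1(y_0,b)=g_1(p)$. Both $g_1$ and $g_2$ vanish at $q(y_0)$, hence at $b$. So the $M$-component of $b$ lies in $\ker(\eta_1(w)-\eta_2(w))=W_{12}$. It follows that $\Theta_2(y_0,b)=\Theta_1(y_0,b)$.

Apply $g_{2,w+\lambda w'}$ to $q(y_0)+\lambda b+\lambda^2p$, divide by $\lambda^2$, and let $\lambda\to0$. By (7),

$$A_{y_0}(w')+\dot g_2(w')(b)+g_2(p)\ge0\qquad\text{for all }w'.$$

Hence $g_2(p)\ge\Theta_2(y_0,b)=g_1(p)$. Exchanging the indices gives $g_1=g_2$, a contradiction.

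Thus $\psi(y,w)=\langle\eta(w),y\rangle$ on all of $\Omega$, for a single $\eta$. The functionals $g_w$ support $C$ at all points of the graph of $\varphi$, so $f=g_w$ for some $w$. Introduce the linear coordinates $y$, $t'=f$ and $v'=v-\eta'(w)^*y$, where $\eta'$ is the derivative of $\eta$. Then $g_{w+w'}=t'-w'(v')+A_y(w')$. Minimizing over $w'$ gives

$$\operatorname{int}C=\{y\in\Omega,\ t'>\|v'\|_{r,y}^2\},$$

which is (2). □

We can now drop the standing assumptions and state the necessary condition.

**Theorem 3.1.** *Let $C$ and $D$ be tame proper cones in finite-dimensional spaces. If the operator multiplier rule holds for $(D,C)$, then $C$ is symmetric, or $D$ is Lorentz, or $\dim Z\le3$.*

**Proof.** Suppose that $\dim Z\ge4$ and $D$ is not Lorentz. A convex body whose plane sections through a fixed interior point are all ellipses is an ellipsoid [21, (16.12)]. So $D$ has a four-dimensional section that is not Lorentz. By Proposition 2.1 and Lemma 2.1, we may assume that $\dim Z=4$.

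Direct summands of $C$ are tame retracts, and direct sums of symmetric cones are symmetric. So we may also assume that $C$ is indecomposable and $\dim Y\ge2$.

Divide the good vectors into two classes, according to whether $d(r)=0$ or $d(r)>0$. Divide the normals at ordinary points according to whether $h_f=0$ or $h_f\ne0$. By Lemma 3.5(ii), each class of normals annihilates the opposite class of vectors. By Lemma 2.3, the two classes of vectors therefore span complementary subspaces, and they split $C$ as a direct sum. So one class is empty.

If all good vectors have $d(r)=0$, they are normals to facets of $C^*$. There are countably many facets, hence finitely many by tameness. Then $C$ is polyhedral, and Lemma 3.4 shows that it is simplicial, hence symmetric.

Suppose that all good vectors have $d(r)>0$. We use the function

$$\beta(z)=\log\int_{C^*}e^{-g(z)}\,dg,\qquad z\in\operatorname{int}C .$$

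By [13, Chapter I], $\beta''$ is positive definite, $\beta(Uz)=\beta(z)-\log|\det U|$ for automorphisms $U$, and $\beta''(z)z=-\beta'(z)\in\operatorname{int}C^*$. Fix $e\in\operatorname{int}C$ and give $Y$ the inner product $\beta''(e)$.

Let $f$ be a normal at an ordinary point. It is positive at some good $r$, so Lemma 3.6 identifies $C$ with the closure of (2), with $f$ a positive multiple of $t$. This cone has the automorphisms

$$(y,v,t)\mapsto\bigl(y+2\bar H(v,v_0)+t\bar H(v_0),\ v+tv_0,\ t\bigr),\qquad U_s(y,v,t)=(y,sv,s^2t)\quad(s\ne0).$$

Using one of the first kind, we may assume that $e=(y_e,0,t_e)$.

Since $U_{-1}$ fixes $e$, it is orthogonal, so $V$ is orthogonal to $M$ and to the $t$-axis. The maps $U_s$ give $\beta(y,0,t)=\beta(y,0,1)-c\log t$ for a constant $c$, so $M$ is orthogonal to the $t$-axis. Hence $L_f(y,v,t)=(0,v,2t)$ is self-adjoint, and the maps $\exp(sL_f)$ are automorphisms of $C$. Moreover, $L_fe$ is a nonzero vector orthogonal to $\ker f$.

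The normals $f$ span $Y^*$, so the vectors $L_fe$ span $Y$. The group $\mathcal G$ generated by all the maps $\exp(sL_f)$ therefore has an open orbit at $e$. It acts isometrically on $\operatorname{int}C$ with the Riemannian metric $\beta''$. The orbit contains a ball of fixed radius about each of its points, so it is also closed. Thus $\mathcal Ge=\operatorname{int}C$.

Identify $Y^*$ with $Y$ by the inner product. Then $e\in\operatorname{int}C^*$. The group $\mathcal G$ is closed under adjoints, so it preserves $C^*$. The same argument gives $\mathcal Ge=\operatorname{int}C^*$. Hence $C=C^*$ and $C$ is symmetric. □

We turn to sufficient conditions, which do not need tameness. For matrix cones, case (i) of the next lemma is the quadratic case of the Markov–Lukács theorem for matrix polynomials. Our proof adapts the equality of the two expressions for quantum fidelity due to Uhlmann [22] and to Fuchs and Caves [23]. Case (ii) is related to the results of Sturm and Zhang [24].

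**Lemma 3.7.** *Suppose that* (i) *$C$ is symmetric and $n=3$, or* (ii) *$C$ is Lorentz and $n\ge3$. Let the linear functional $\ell$ be positive somewhere on $L^n$, and let the linear map $\Gamma$ send $L^n\cap\{\ell\ge0\}$ into $C$. Then there is $c\in C$ with $\Gamma z-\ell(z)c\in C$ for all $z\in L^n$.*

**Proof.** We may assume that $\ell$ changes sign on $L^n$ and, after an automorphism, that it is the last coordinate. Let $\Gamma_0$ be the restriction of $\Gamma$ to $\ker\ell$, and let $b$ be the image of the last basis vector. Call $b'$ *admissible* if the map given by $(\Gamma_0,b')$ is positive on $L^n$.

The admissible vectors form a compact convex set, which is bounded in terms of $\Gamma_0$. By approximation, we may assume that $\Gamma_0$ maps $L^{n-1}\setminus\{0\}$ into $\operatorname{int}C$. By separation, it suffices to find, for each $f\in\operatorname{int}C^*$, an admissible $b'$ with $f(b')\le f(b)$.

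(i) In the coordinates of Lemma 3.3, we have $p,q\in\operatorname{int}C$ and $q+\lambda b+\lambda^2p\in C$ for $\lambda\ge0$. The admissible set is $\mathcal P(q,p)$. We use the Jordan algebra of $C$, with unit $\mathbf 1$ and quadratic representation $P$ (see [13]). After an automorphism, $f=\langle\mathbf 1,\cdot\rangle$.

The element $z=P(p^{-1/2})(P(p^{1/2})q)^{1/2}$ lies in $\operatorname{int}C$ and satisfies $P(z)p=q$. With $b'=-2z\circ p$,

$$q+\lambda b'+\lambda^2p=P(z-\lambda\mathbf 1)p\in C\qquad\text{for all }\lambda .$$

So $b'$ is admissible. Let $z=\sum\lambda_ic_i$ be a spectral decomposition, where $\lambda_i>0$. Since $P(z-\lambda_i\mathbf 1)c_i=0$ and $P(\cdot)$ is self-adjoint,

$$\langle c_i,\,q+\lambda_ib'+\lambda_i^2p\rangle=0\le\langle c_i,\,q+\lambda_ib+\lambda_i^2p\rangle .$$

Hence $\langle c_i,b'\rangle\le\langle c_i,b\rangle$. Summing over $i$ gives $f(b')\le f(b)$.

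(ii) We may assume that $\dim Y\ge3$, since the case $\dim Y\le2$ reduces to scalar functionals. Let $Q_0$ be the Lorentz form of $C^*$, and let $Q(g)$ be the Lorentz form of $L^{n-1}$ evaluated at $\Gamma_0^*g$. Then $Q>0$ on $C^*\setminus\{0\}$. The hypothesis gives $g(b)\ge-\sqrt{Q(g)}$ on $C^*$. A vector $b'$ is admissible if $g(b')^2\le Q(g)$ on $\partial C^*$.

By Finsler's lemma, $Q-\nu Q_0$ is positive definite for $\nu$ in a nonempty bounded open interval. Let $R$ be the form at the left endpoint. It is positive semidefinite and has a kernel vector $k$ with $Q_0(k)<0$. The line $f+\mathbb Rk$ meets $C^*$ in a segment $[f_1,f_2]$, and $R(f)=R(f_i)=Q(f_i)>0$. Hence $f(b)\ge-\sqrt{R(f)}$.

Define $b'$ by $g(b')=-R(f,g)/\sqrt{R(f)}$. It is admissible by the Cauchy–Schwarz inequality, and $f(b')=-\sqrt{R(f)}\le f(b)$. □

**Theorem 3.2.** *For finite-dimensional proper cones, the operator multiplier rule holds in each of the following cases:*

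(a) *$C$ is simplicial;*

(b) *$\dim Z\le3$ or $D$ is Lorentz;*

(c) *$C$ is symmetric and $D=L^4\cap\{x_1\ge0\}$;*

(d) *$C$ is Lorentz and $D=\{(t,x)\in\mathbb R^n:t\ge(|x|^2+\min(x_1,0)^2)^{1/2}\}$, with $n\ge4$.*

**Proof.** We verify the extension property. Case (a) is Krein's extension theorem, applied to each coordinate.

In case (b), there is a positive projection onto each section. If $\dim E\le2$, the section is simplicial, and we extend its identity map by (a). If $D$ is Lorentz, we use the projection that is orthogonal for the Lorentz form.

Now let $D=L^n\cap\{\ell\ge0\}$ be a proper cone, and let $\Gamma$ be positive on a section $D\cap E$ with $3\le\dim E<n$. Let $\pi$ be the positive projection of $L^n$ onto the Lorentz cone $L^n\cap E$. If Lemma 3.7 applies to the latter cone and gives $c$, then

$$\Lambda z=\Gamma\pi z-\ell(\pi z)c+\ell(z)c$$

is a positive extension of $\Gamma$. This proves (c). It also proves the extension property for every such $D$ when $C$ is Lorentz.

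The cone in (d) is the image of $\{(t,x,w)\in L^{n+1}:w+x_1\ge0\}$ under the map $\pi'$ that forgets $w$. Extend $\Gamma\pi'$ from $\pi'^{-1}(E)$. The extension vanishes on $\ker\pi'$, so it induces a positive extension of $\Gamma$. □

The cone in (d) has a smooth, strictly convex base and is not Lorentz. So the rule can hold with such constraint cones in every dimension $n\ge4$. Combining the two theorems gives necessary and sufficient conditions.

**Corollary 3.1.** *Let $C$ and $D$ be tame proper cones in finite-dimensional spaces, and suppose that $C$ is not symmetric. Then the following are equivalent:*

(i) *the operator multiplier rule holds for $(D,C)$;*

(ii) *$(D,C)$ has the extension property;*

(iii) *$\dim Z\le3$ or $D$ is Lorentz.*

**Corollary 3.2.** *A finite-dimensional tame proper cone $C$ is symmetric if and only if the operator multiplier rule holds for $(D,C)$ with some tame proper cone $D$ of finite dimension at least four that is not Lorentz.*

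For example, Corollary 3.1 applies when $C$ is the exponential cone, a non-simplicial polyhedral cone, or a $p$-norm cone of dimension at least three with $p\ne2$. For these orders, the only tame constraint cones of dimension at least four that guarantee an operator multiplier are the Lorentz cones.

We have not determined all admissible constraint cones $D$ when $C$ is symmetric but not simplicial. We also do not know whether Theorem 3.1 remains true without tameness.
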